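# Limits of Tuning Away Selection Bias: Lower Bounds for Stationary Gaussian Process Estimators of Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Alaa & van der Schaar (2018) argue that a Gaussian process (GP) with well-tuned hyperparameters estimates heterogeneous treatment effects at the minimax rate, and that selection bias changes only the constant. We show how far this guideline can be taken. Our setting has uniform features on the $d$-dimensional torus, $d\ge2$, $\alpha$-Hölder outcomes, and an independent stationary prior for each arm. We measure selection bias by the Rényi divergence of the population from each arm.

For every order below $1+2\alpha/(\alpha+\lceil\alpha\rceil+1)$, we construct a fixed propensity score with finite divergence under which the posterior mean misses the rate $n^{-2\alpha/(2\alpha+d)}$ by a power of $n$. This holds even if an oracle chooses among $\exp(n^c)$ priors whose spectra have convex level sets and satisfy a tail condition. It covers Matérn and squared-exponential kernels tuned over polynomial ranges.

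In contrast, the strictly smaller order $1+2\alpha/(2\alpha+d)$ suffices once the likelihood is reweighted using the known propensity score. For $\alpha>d/2$, order 2 suffices with no correction. For integer $\alpha>d/2$, the critical order for these unweighted GPs therefore lies between $2-1/(2\alpha+1)$ and $2$.

## 1. Introduction

In an observational study, treated and untreated subjects are spread differently over the feature space. A treatment effect estimator can respond to this imbalance when it fits the outcomes, or only when it selects hyperparameters. The second option is attractive because it leaves Bayesian inference intact.

Alaa & van der Schaar (2018) take the second option. They give each response surface a Matérn prior and bound the error of the posterior mean at the minimax rate. They conclude that selection bias needs attention only in small samples, through the criterion used for tuning. In this paper we ask how much selection bias this design can tolerate when the tuning is as good as possible.

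### 1.1. Background and Summary of Contributions

We observe $n$ independent subjects,
$$\mathcal D_n=\{X_i,W_i,Y_i^{(W_i)}\}_{i=1}^n,$$
with features $X_i$, treatments $W_i\in\{0,1\}$ and potential outcomes $Y_i^{(0)},Y_i^{(1)}$. Assignment is unconfounded, and the propensity score $p(x)=\mathbb P(W_i=1\mid X_i=x)$ satisfies $0<p<1$. The target is the conditional average treatment effect (CATE),
$$T(x)=\mathbb E[Y_i^{(1)}-Y_i^{(0)}\mid X_i=x].$$

Let $Q$ be the law of $X$, and $Q_w$ its law given $W=w$. We quantify selection bias by
$$\mathfrak M_t(p)=\mathbb E\big[p(X)^{-t}+(1-p(X))^{-t}\big]=\sum_{w}\mathbb P(W=w)^{-t}\,e^{\,tD_{1+t}(Q\|Q_w)},\tag{1}$$
where $D_{1+t}$ is the Rényi divergence of order $1+t$. Two exponents govern the results:
$$\boxed{s=\frac{2\alpha}{2\alpha+d},\qquad t_*=\frac{2\alpha}{\alpha+\lceil\alpha\rceil+1}.}$$
For every $\alpha>0$ and $d\ge2$, we have $s<t_*<1$.

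In **Section 3** we prove our main result, in the periodic setting and for the regular stationary priors defined in Section 2. For each $t<t_*$, there is a fixed $p$ with $\mathfrak M_t(p)<\infty$ under which **oracle tuning is polynomially slower than $n^{-s}$**.

In **Section 4** we prove two upper bounds without logarithmic factors. A Matérn GP with propensity-dependent likelihood weights has risk $O(\mathfrak M_s(p)\,n^{-s})$. If $\alpha>d/2$, the same GP without weights has risk $O(\mathfrak M_1(p)\,n^{-s})$.

For $s\le t<t_*$, the failure in Section 3 therefore comes from the method. The data support the rate $n^{-s}$.

### 1.2. Related Work

Rates for Matérn regression go back to van der Vaart & van Zanten (2011). The closest work on covariate shift is Ma et al. (2023). For a truth in the kernel's Hilbert space, they show that unweighted kernel ridge regression is nearly minimax under bounded density ratios. Under a finite $\chi^2$ divergence, they use truncated importance weights. Feng et al. (2023) and Gogolashvili et al. (2023) give further upper bounds for weighted and unweighted fits. These results do not exclude a successful unweighted fit with a better kernel.

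Amortila et al. (2024) show, with a class of two functions, that covariate shift can amplify the misspecification error of least squares. Our construction also uses amplification, but it must defeat a whole family of priors with one design. Castillo (2008) and Giordano et al. (2022) prove lower bounds for Gaussian priors that stem from mismatched smoothness and from compositional structure. Here the function class is an ordinary Hölder ball, on which a linear estimator is rate-optimal.

Schmidt-Hieber & Zamolodtchikov (2024) and Zamolodtchikov (2026) study design-adaptive Hölder regression. The latter identifies $s$ as the critical inverse-density moment, for $\alpha\le1$, under a local mass condition and up to logarithms. The role of $s$ is thus not our discovery. The idea that a penalized fit adapts its bandwidth to the design is due to Silverman (1984). To our knowledge, the lower bound at $t_*$ and the unweighted guarantee at $t=1$ are new.

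## 2. Estimating CATE: Problem Setup

### 2.1. Potential Outcomes & Propensity Score

Features are uniform on $\mathbb T^d$, the unit cube with periodic boundary. Outcomes follow
$$Y_i^{(w)}=f_w(X_i)+\varepsilon_{i,w},$$
with independent noise $\varepsilon_{i,w}\sim\mathcal N(0,\sigma_w^2)$, $\sigma_w>0$. Thus $T=f_1-f_0$.

Both surfaces belong to the periodic Hölder ball $H^\alpha$. Its members have derivatives up to order $\lceil\alpha\rceil-1$ bounded by 1, and the top derivatives are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant 1. The propensity score is only assumed measurable.

Write $\|\cdot\|$ for the $L^2(\mathbb T^d)$ norm. The risk is the precision in estimating heterogeneous effects (PEHE),
$$\psi(\hat T)=\mathbb E\|\hat T-T\|^2.$$
For every $p$, the minimax PEHE is at least of order $n^{-s}$, since this holds even when both outcomes are observed (Stone, 1982).

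### 2.2. Stationary Gaussian Process Priors

A centered stationary prior has covariance $\sum_{k\in\mathbb Z^d}\lambda_ke^{2\pi ik\cdot(x-x')}$, with $\sum_k\lambda_k<\infty$. We absorb the working noise variance into $\lambda$. The posterior mean in arm $w$ is
$$\hat f_w=\arg\min_u\ \sum_{i:W_i=w}(Y_i-u(X_i))^2+\sum_k|u_k|^2/\lambda_k,\tag{2}$$
where $Y_i=Y_i^{(W_i)}$ and $u_k$ are the Fourier coefficients of $u$. A pair $\boldsymbol\lambda$ of priors, one for each arm, gives $\hat T_{\boldsymbol\lambda}=\hat f_1-\hat f_0$.

The prior of Alaa & van der Schaar is non-stationary in $w$ but stationary in $x$. We take the arms to be independent, as their rate proof treats them separately. (The cross-covariance printed in their equation (9) is not positive semidefinite: its $2\times2$ determinant at $x=x'$ is negative.)

**Definition 1.** *A prior is $(n,C_0)$-regular if:*

- *(R1) $\lambda_k=\Lambda(k)$ for an even function $\Lambda:\mathbb R^d\to(0,\infty)$ whose sets $\{\Lambda>y\}$ are convex;*
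- *(R2) $\sum_{k:\lambda_k\le y}\lambda_k\le C_0\,y\,\big(n+\#\{k:\lambda_k>y\}\big)$ for all $y>0$.*

Condition (R2) limits the prior mass below the spacing of the sample. The main examples are the periodic Matérn kernels with automatic relevance determination,
$$\lambda_k=A\Big(1+\frac1\mu\sum_{i=1}^d\ell_i^2k_i^2\Big)^{-\mu},\qquad \mu=\nu+d/2.\tag{3}$$
The value $\nu=\infty$ gives the squared-exponential kernel. Section 6.2 shows that, for $d\ge 2$, these priors are regular when $\nu\ge\nu_0>0$ and $\ell_i\ge n^{-1/d}$.

### 2.3. Where Should Selection Bias Be Handled?

- **[Q1]:** Can hyperparameter selection recover the rate $n^{-s}$ whenever the data support it?
- **[Q2]:** How much overlap does the ordinary posterior mean need, and what can be done with less?

## 3. Fundamental Limits of Hyperparameter Tuning

### 3.1. A Lower Bound for Oracle Tuning

**Theorem 1.** *Let $d\ge2$, $\alpha>0$ and $0<t<t_*$. There exist $c>0$ and a propensity score $p$, depending only on $(\alpha,d,t)$, with $0<p\le\frac12$ and $\mathfrak M_t(p)<\infty$, such that the following holds.*

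*Fix $C_0$, and let $\mathcal K_n$ be any deterministic sets of at most $\exp(n^c)$ pairs of $(n,C_0)$-regular priors. Then there is $f_1\in H^\alpha$ such that, with $f_0=0$, almost surely for all large $n$,*
$$\min_{\boldsymbol\lambda\in\mathcal K_n}\|\hat T_{\boldsymbol\lambda}-T\|^2\ \ge\ n^{-s+c}.\qquad\square$$

Neither $p$ nor $f_1$ changes with $n$. The sets $\mathcal K_n$ may be designed with knowledge of $p$. The minimum is taken after seeing both the data and the truth.

**Corollary 1.** *Take $p$ and $c$ from Theorem 1, and fix $\nu_0,B>0$. There is $f_1\in H^\alpha$ such that, with $f_0=0$, almost surely for all large $n$,*
$$\|\hat T_{\boldsymbol\lambda}-T\|^2\ge\tfrac12n^{-s+c}$$
*simultaneously for all pairs of priors (3) with $A\in[n^{-B},n^B]$, $\ell_i\in[n^{-1/d},n^B]$ and $\nu\in[\nu_0,\infty]$.* □

### 3.2. How Does Theorem 1 Answer [Q1]?

▷ **Remark 1 (Selection bias can change the slope).** Choose $t\in[s,t_*)$. By Theorem 2 below, the minimax rate for this $p$ is still $n^{-s}$. Yet no selection rule over these families attains it, whether it uses marginal likelihood, cross-validation or a doubly robust criterion.

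The divergences $D_2(Q_w\|Q)$ in equation (6) of Alaa & van der Schaar are at most $\log2$ in our example. They do not detect the problem. The divergences in (1) have their arguments in the opposite order.

▷ **Remark 2 (Where $t_*$ comes from).** The following calculation is only a heuristic. Let $h=n^{-1/(2\alpha+d)}$ and $r=\lceil\alpha\rceil$. The moment condition permits a band of width $a^t$ with propensity $a$. To avoid excess bias there, the prior must resolve the length $R=ha^{-t/(2\alpha)}$.

In a second such band, insert well-sampled slabs of thickness $h$ at spacing $R$, and put $\theta=h/R$. A ripple in the propensity along the slabs converts an unresolved oscillation of $f_1$, of size $h^\alpha$, into a low-frequency signal. A wave that vanishes to order $r$ on the slabs receives a signal $h^\alpha\theta^{r+1}$, but is restrained only with strength $a$. The resulting squared error is
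$$a^t\big(h^\alpha\theta^{r+1}/a\big)^2=h^{2\alpha}a^{2(t/t_*-1)}.$$
This exceeds $h^{2\alpha}$ exactly when $t<t_*$. The ripple needs a second coordinate, so a one-dimensional simulation cannot show this mechanism.

▷ **Remark 3 (Scope).** Our $p$ is discontinuous and has infimum zero. Theorem 1 does not challenge rates for a fixed propensity bounded away from 0 and 1. It concerns the posterior mean at selected hyperparameters, and does not cover averages over hyperparameters. We have not optimized $c$.

## 4. CATE Estimation using Weighted Gaussian Process Regression

### 4.1. Capping the Influence of Well-Sampled Regions

Put
$$h=n^{-1/(2\alpha+d)},\qquad\mu=\lceil\alpha+d/2\rceil,\qquad\tau=nh^{2\mu},$$
and $\|u\|_\mu^2=\langle(1-\Delta)^\mu u,u\rangle$. Consider
$$\hat f_1=\arg\min_u\ \sum_ib_i(Y_i-u(X_i))^2+\tau\|u\|_\mu^2.\tag{4}$$

With $b_i=W_i$, this is the ordinary posterior mean under a prior (3). If $\alpha+d/2$ is an integer, that prior is the unscaled Matérn prior of smoothness $\alpha$.

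To define the weighted version, let $\gamma=2\alpha+d$. Call a ball of radius $\varrho\in[h,1/8]$ *poor* if $p<(h/\varrho)^\gamma$ on more than half of its volume. For a small constant $\beta=\beta(\alpha,d)$, set
$$\rho(x)=\sup\{\varrho-\beta|x-x'|:\ B(x',\varrho)\text{ is poor}\},\qquad b(x)=\frac{(h/\rho(x))^{2\mu}}{p(x)\vee(h/\rho(x))^\gamma}.\tag{5}$$
The weighted estimator uses $b_i=W_ib(X_i)$. These weights are at most 1. They discount observations that lie near a poorly sampled region.

The control arm is treated in the same way, with $1-p$ and $1-W_i$.

### 4.2. Achievable Rates

**Theorem 2.** *Let $d\ge1$ and $\alpha>0$, and let $0<p<1$ be measurable. There is $C=C(\alpha,d,\sigma_0,\sigma_1)$ such that the following hold uniformly over $f_0,f_1\in H^\alpha$.*

*(a) If $\alpha>d/2$ and $\mathfrak M_1(p)<\infty$, the unweighted estimator satisfies $\psi(\hat T)\le C\,\mathfrak M_1(p)\,n^{-s}$ for all large $n$.*

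*(b) If $\mathfrak M_s(p)<\infty$, the weighted estimator satisfies $\psi(\hat T)\le C\,\mathfrak M_s(p)\,n^{-s}$ for all large $n$.* □

Both estimators use $\alpha$, and only the weighted one uses $p$. Part (a) gives a rigorous form of the claim that selection bias adds a Rényi-2 offset to $\log\psi$, as an upper bound involving $D_2(Q\|Q_w)$.

## 5. Results and Conclusions

Table 1 collects the answers to **[Q2]**.

| Assumption $\mathfrak M_t(p)<\infty$ | Unweighted regular GP | Weighted GP (4)–(5) |
|---|---|---|
| $s\le t<t_*$ | Can fail, even with oracle tuning | Attains $n^{-s}$ |
| $t_*\le t<1$ | Open | Attains $n^{-s}$ |
| $t\ge1$ | Attains $n^{-s}$ | Attains $n^{-s}$ |

*Table 1. Attainability of the minimax rate for $d\ge2$ and $\alpha>d/2$.*

For example, let $\alpha=3$ and $d=5$. Rényi order $17/11$ suffices with weights, while the critical order without weights lies in $[13/7,\,2]$. We do not determine that order exactly. For integer $\alpha$, the remaining interval has length $1/(2\alpha+1)$, whatever the dimension.

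## 6. Supplementary Material

We use two consequences of Tropp (2015, Theorems 6.1.1 and 7.2.1). Let $Z$ be a sum of $n$ independent positive semidefinite $q\times q$ matrices, each of norm at most $R$.

- **(T1)** If $\|\mathbb EZ\|\le1$ and $0<\eta\le1$, then $\mathbb P(\|Z-\mathbb EZ\|>\eta)\le2q\,e^{-\eta^2/(3R)}$.
- **(T2)** If $\|\mathbb EZ\|\le R$ and $y\ge e^2$, then $\mathbb P(\|Z\|>2yR)\le2(n+1)e^{-y}$.

For (T2), apply the intrinsic-dimension Chernoff bound with the majorant $\mathbb EZ+Rvv^*$, where $v$ is a unit vector. The bound does not involve $q$, so it extends to infinite dimension by truncation.

### 6.1. Proof of Theorem 1

We construct $p$ and a random $f_1$. We then show that each prior has too much variance, has too much smoothing bias, or amplifies a fine oscillation of $f_1$. We may assume $C_0\ge1$. All asymptotic statements are uniform over regular priors.

#### Step 1: Parameters

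Let $r=\lceil\alpha\rceil$, let $r'$ be the least power of two with $r'\ge r+1$, and put $\zeta=(\alpha\wedge1)/100$. A small constant $\omega>0$, depending only on $(\alpha,d,t)$, is chosen last. At *level* $j$, define
$$L=2^j,\quad z=L^\omega,\quad m=\lceil z\rceil,\quad a_0=2^{-\lceil\zeta j\rceil},\quad\eta=L^{-\alpha/8},\quad\delta=zL^{-\alpha}.$$
Note that $\eta=o(a_0^3)$. We also need three frequencies:

- $K_0=\lceil Lz^{-4/\alpha}\rceil$;
- $K$, the least power of two that is at least $Lz^{7+4d/\alpha}$;
- $N_0$, the largest power of two that is at most $La_0^{t/(2\alpha)}z^{-5/\alpha}$.

Sample size $n$ is assigned to the level with $L\le n^{1/(2\alpha+d)}<2L$.

#### Step 2: The propensity score

A *band* is a set $\{x:x_1\in I\}$ for an interval $I$. At each level $j\ge j_0$ we use two kinds.

*Empty bands.* Take $m$ bands of width $a_0^tz^{-2}$, and put $p=a_0$ on them.

*Comb bands.* Consider all triples $(a,N,M)$ of integer powers of two with
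$$a_0\le a\le\tfrac14,\qquad N\ge L^{1/2},\qquad4N\le M\le K/a_0.$$
The *slabs* of a triple are the sets $\{|x_1-l/N|\le1/M\}$, $l\in\mathbb Z$. Let $E$ be their union. Put $q(x_1)=P_r(M(x_1-l/N))$ on the $l$-th slab and $q=0$ off $E$, where $P_r$ is the Legendre polynomial. For each triple, take $m$ bands of width $a^tz^{-2}$, and put on them
$$p(x)=a+\tfrac18\mathbf 1_E(x)+\tfrac1{16}q(x_1)\cos(2\pi Kx_2).\tag{6}$$
Since $|q|\le1$, we have $a\le p\le\frac12$ on these bands, and $p\ge\frac1{16}$ on their slabs.

There are $O(j^3z)$ bands at level $j$. Each contributes at most $z^{-2}$ to the total width and to $\int p^{-t}$. For large $j_0$, all bands of all levels can therefore be placed disjointly, with total width at most $1/10$. Put $p=\frac12$ elsewhere. Then $\mathfrak M_t(p)<\infty$ and $\int p\ge0.45$.

#### Step 3: The response surface

Rescale a fixed smooth bump to fit inside each band, and truncate its Fourier series at degree $L^{1/4}$. Call the result the band's *envelope* $\chi_i(x_1)$. Every width $v$ at level $j$ is at least $L^{-1/8}$, so the uniform truncation error is smaller than any power of $1/L$.

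Consequently, any combination $\chi=\sum_{i\le m}\xi_i\chi_i$ over the $m$ bands of one type satisfies
$$\|\chi\|\gtrsim\sqrt v\,\|\xi\|_\infty,\qquad|\chi|\le\eta\|\chi\|\ \text{ outside those bands}.\tag{7}$$

At each level we form groups of $m$ *probes*. Each group has a nominal frequency $F$.

| Group | Probes | $F$ |
|---|---|---|
| Axis $i$, for each $i\le d$ | $\cos(2\pi kx_i)$, $K_0\le k<K_0+m$ | $K_0$ |
| Empty bands | $\chi_i(x_1)\cos(4\pi N_0x_1)$ | $N_0$ |
| Comb bands, for each triple | $\chi_i(x_1)\cos(2\pi Kx_2)$ | $K$ |

Let
$$f_1=\sum_gz^{-2}F^{-\alpha}\xi_g\,g,$$
where the sum is over all probes of all levels and the $\xi_g$ are independent and uniform on $[-1,1]$. A probe has Hölder norm $O(F^\alpha)$. Level $j$ therefore contributes $O(j^3/z)$, and $f_1\in H^\alpha$ for large $j_0$.

#### Step 4: Reduction to finite matrices

Fix $n$ and a pair of priors, and let $\lambda$ be the prior for the treated arm. Put $D_k=1/(n\lambda_k)$.

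Let $J=\lceil L^{d+\alpha}\rceil$, and let $\lambda^*$ be the $J$-th largest $\lambda_k$. Let $\Gamma_*$ consist of $J$ frequencies with the largest $\lambda_k$, together with their negatives. Define
$$\Gamma=\Gamma_*\cup\{|k|_\infty\le L^{1+\alpha/d}\}.$$
Let $V$ be the space of real trigonometric polynomials with spectrum in $\Gamma$. It has dimension $O(J)$ and contains every probe of the current level.

Define $\Phi:V\to\mathbb R^n$ by $(\Phi u)_i=W_iu(X_i)/\sqrt n$. Set
$$\Sigma=I+\Big(W_iW_l\sum_{k\notin\Gamma}\lambda_ke^{2\pi ik\cdot(X_i-X_l)}\Big)_{i,l},\qquad G=\Phi^\top\Sigma^{-1}\Phi.$$
Let $D$ multiply the $k$-th Fourier coefficient by $D_k$. Minimizing (2) first over the frequencies outside $\Gamma$ shows that the projection of $\hat f_1$ on $V$ is
$$(G+D)^{-1}\Phi^\top\Sigma^{-1}(W_iY_i)_i/\sqrt n.\tag{8}$$
In particular, a signal $f\in V$ contributes $Sf$, where $S=(G+D)^{-1}G$.

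Define $G_0$ on $V$ by $\langle G_0u,v\rangle=\int puv$. We claim that, outside an event of probability $O(ne^{-z})$,
$$\|\Phi^\top\Phi-G_0\|\le\eta,\qquad\|\Sigma-I\|\le4C_0\,z\,n\lambda^*.\tag{9}$$

The first bound is (T1) with $R=|\Gamma|/n\lesssim L^{-\alpha}$. For the second, $\Sigma-I$ is the Gram matrix of the vectors $v_i=(W_i\sqrt{\lambda_k}e^{2\pi ik\cdot X_i})_{k\notin\Gamma}$. By (R2), $|v_i|^2\le2C_0n\lambda^*$. Also $\|\mathbb E\sum_iv_iv_i^*\|\le n\lambda^*$. Hence (T2) applies.

We now condition on a design satisfying (9). In particular, $\|\Phi\|\le1$ and $G\preceq I$. Say that the pair of priors is *eliminated* if, over the noise and the $\xi_g$,
$$\mathbb P(\|\hat T-T\|\le\delta)\le4^{-m}.$$

A sufficient condition is that one group of probes satisfies
$$\Big\|(S-I)\sum_{i\le m}\xi_ig_i\Big\|\ge4z^3(F/L)^\alpha\|\xi\|_\infty\quad\text{for all }\xi\in\mathbb R^m.\tag{10}$$
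Indeed, condition on everything except that group's coefficients. By (10), the coefficients giving error at most $\delta$ form a set of $\ell^\infty$-diameter at most $1/2$. Such a set has probability at most $4^{-m}$.

We show that every pair is eliminated.

#### Step 5: Priors with too much variance

**Lemma 1.** *Let $\Gamma'\subset\Gamma$ be symmetric, with $D_k\le y$ on $\Gamma'$. Put $\kappa=(1+8y\|\Sigma\|)^{-1}$. If $\kappa^2|\Gamma'|\ge z^3L^d$, the pair is eliminated.*

*Proof.* Restrict $\Phi^\top\Phi$ to the frequencies in $\Gamma'$. It has norm at most 1, and its trace is $|\Gamma'|\,n^{-1}\sum_iW_i\ge|\Gamma'|/4$. So at least $|\Gamma'|/8$ of its eigenvalues are at least $1/8$. On the span of the corresponding eigenvectors,
$$\langle Gv,v\rangle\ge\kappa\langle(G+D)v,v\rangle.$$

The matrix $S$ is similar to $(G+D)^{-1/2}G(G+D)^{-1/2}$. By the min–max principle, it has $l\ge|\Gamma'|/8$ eigenvalues that are at least $\kappa$. Let $U$ be the corresponding invariant subspace of $S^\top$.

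Because $\|\Phi\|\le1$, the noise in (8) has covariance at least $\sigma_1^2SS^\top/n$. Its projection on $U$ therefore has covariance determinant at least
$$(\sigma_1^2/n)^l\det(S^\top|_U)^2\ge(\sigma_1^2\kappa^2/n)^l.$$
The unit ball of $\mathbb R^l$ has volume at most $(2\pi e/l)^{l/2}$. Hence this projection lies in any given ball of radius $\delta$ with probability at most
$$\Big(\frac{e\,n\delta^2}{\sigma_1^2\kappa^2l}\Big)^{l/2}\le(C/z)^{l/2}\le4^{-m}.$$
Here we used $n\delta^2\asymp z^2L^d$. □

Apply Lemma 1 with $\Gamma'=\Gamma_*$ and $y=1/(n\lambda^*)$. By (9), $y\|\Sigma\|\le y+4C_0z$. If $y\le L^{\alpha/4}$, then $\kappa^2|\Gamma_*|\gtrsim L^{d+\alpha/2}$, and the pair is eliminated. We may thus assume $n\lambda^*<L^{-\alpha/4}$. Then (9) gives
$$\|\Sigma-I\|\le\eta,\qquad\|G-G_0\|\le2\eta.\tag{11}$$

Now $\{k:D_k<z\}\subset\Gamma$. A second application of Lemma 1, with $y=z$, lets us assume
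$$\#\{k:D_k<z\}\le z^6L^d.\tag{12}$$

#### Step 6: Priors with too much smoothing

**Lemma 2.** *If $f\in V$ has spectrum in $\{D_k\ge y\}$ and $\langle Gf,f\rangle\le y\|f\|^2$, then $\|Sf-f\|\ge\|f\|/2$.*

*Proof.* For $u=Sf$,
$$\langle Du,u\rangle=\langle G(f-u),u\rangle\le\tfrac14\langle Gf,f\rangle.$$
So the part of $u$ with spectrum in $\{D_k\ge y\}$ has norm at most $\|f\|/2$. □

By (R1), $D_k$ is nondecreasing along rays from the origin. Let $\mathbf e_i$ be the coordinate vectors. If $D_{K_0\mathbf e_i}\ge1$, Lemma 2 gives (10) for axis group $i$, since $(K_0/L)^\alpha\asymp z^{-4}$. We may therefore assume that the convex set $\{\Lambda>1/(nz)\}$ contains all the points $\pm K_0\mathbf e_i$.

Suppose this set also contains a point $k$ with $|k_i|\ge K$. Then its section at each integer value of coordinate $i$ in $[-K/2,K/2]$ contains a $(d-1)$-dimensional $\ell^1$-ball of radius $K_0/2$. The set thus has at least a constant times $KK_0^{d-1}\ge z^7L^d$ lattice points, contradicting (12). Hence
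$$D_k\ge z\quad\text{whenever }|k|_\infty\ge K.\tag{13}$$

Write $\Psi(k)=D_{k\mathbf e_1}$. A combination $f$ of empty-band probes has spectrum on the first axis, in $|k_1|\ge N_0$. By (7) and (11),
$$\langle Gf,f\rangle\le2a_0\|f\|^2,\qquad\|f\|\gtrsim a_0^{t/2}z^{-1}\|\xi\|_\infty.$$
If $\Psi(N_0)\ge2a_0$, Lemma 2 gives (10), because $(N_0/L)^\alpha\le a_0^{t/2}z^{-5}$. We may therefore assume
$$\Psi(N_0)<2a_0.\tag{14}$$

#### Step 7: The remaining priors amplify a probe

**Lemma 3.** *Assume (11) and (13). Let $(a,N,M)$ be one of the triples, and put $\theta=N/M$. Suppose that $r'N\le K$, $\theta\le1/z$, $\theta^{r+1}\ge a$, and*
$$\Psi(r'N)\le2a,\qquad\Psi(k)+a\ge z\min\{1,(k/M)^{2r+1}\}\quad(k\ge1).\tag{15}$$
*Then every combination $f=\chi(x_1)\cos(2\pi Kx_2)$ of this triple's probes satisfies*
$$\|Sf\|\gtrsim\theta^{r+1}a^{-1}\|\chi\|.$$

*Proof.* Normalize $\|\chi\|=1$ and put $u=Sf$. We may assume $\|u\|\le\theta^{r+1}/a$, since otherwise there is nothing to prove. Taking $k=r'N$ in (15) gives $z\theta^{2r+1}\le3a$. Hence
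$$a\|u\|^2=o(\theta),\qquad\eta(1+\|u\|)^2=o(a)=o(\theta^{r+1}).\tag{16}$$

By (11) and (16), replacing $G$ by $G_0$ in any pairing below costs $o(\theta^{r+1})$. By (7), the same is true of extending formula (6) to the whole torus in an integral containing a factor $\chi$.

Since $\chi^2$ has degree less than $N$, every bounded $1/N$-periodic function $g(x_1)$ satisfies
$$\textstyle\int\chi^2g=\int g.\tag{17}$$

*The fit is small on the slabs.* With $p$ given by (6),
$$pf=\tfrac1{32}\chi q+f^\sharp,$$
where $f^\sharp$ has spectrum in $|k_2|\in\{K,2K\}$. By (17), $\|f^\sharp\|\lesssim a+\sqrt\theta\lesssim\sqrt\theta$. So (13) gives
$$|\langle f^\sharp,u\rangle|\lesssim\sqrt{\theta/z}\,\langle Du,u\rangle^{1/2}.$$

The spectrum of $q$ lies in $N\mathbb Z$, and
$$q_{lN}=\theta\int_{-1}^1P_r(y)e^{-2\pi il\theta y}\,dy.$$
Since $P_r$ is orthogonal to all polynomials of lower degree, $q_0=0$ and
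$$|q_{lN}|\lesssim\theta\min\{|l\theta|^r,|l\theta|^{-1}\}.$$
The spectrum of $\chi$ lies in $(-N/2,N/2)$, so its translates by $N\mathbb Z$ are disjoint. By (15),
$$\sum_k\frac{|(\chi q)_k|^2}{\Psi(k)+a}\lesssim\frac{\theta^2}z\Big(\sum_{1\le l\le1/\theta}\frac1{l\theta}+\sum_{l>1/\theta}\frac1{(l\theta)^2}\Big)\lesssim\frac{\theta\log L}z=o(\theta).$$

Put $\mathcal E=\langle(G+D)u,u\rangle=\langle Gf,u\rangle$. These bounds and Cauchy–Schwarz give
$$\mathcal E\le o(\sqrt\theta)\,(\mathcal E+a\|u\|^2)^{1/2}+o(\theta).$$
By (16), $\mathcal E=o(\theta)$. Let $E'$ be the union of the slabs inside this triple's bands. As $p\ge1/16$ on $E'$,
$$\int_{E'}u^2=o(\theta).\tag{18}$$

*The fit is large between the slabs.* Test $(G+D)u=Gf$ against
$$\varphi=\chi(x_1)\sin^r(2\pi Nx_1).$$
This function has norm at most 1 and degree at most $r'N$, so it belongs to $V$. By (17),
$$\langle Gf,\varphi\rangle=\frac\theta{32}\int_{-1}^1P_r(y)\sin^r(2\pi\theta y)\,dy+o(\theta^{r+1})\gtrsim\theta^{r+1},$$
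because $\theta\to0$ and $\int_{-1}^1P_r(y)y^r\,dy>0$.

On the other side, $|\langle Du,\varphi\rangle|\le2a\|u\|$ by (15). Moreover, $\int_E\varphi^2\lesssim\theta^{2r+1}$ by (17). So (6) and (18) give
$$|\langle Gu,\varphi\rangle|\le a\|u\|+o(\theta^{r+1}).$$
Thus $3a\|u\|+o(\theta^{r+1})\gtrsim\theta^{r+1}$, which proves the lemma. □

It remains to choose the triple. Put $\tilde\Psi=\Psi\vee a_0$. Let $N_1$ maximize $k^{2r+1}/\tilde\Psi(k)$ over powers of two in $[N_0,K]$. Define
$$a_1=\tilde\Psi(N_1),\qquad M_1=N_1a_1^{-1/(2r+1)},$$
and let $M$ be the least power of two that is at least $2zM_1$.

Every integer $1\le k\le K$ satisfies $\tilde\Psi(k)\ge(k/(2M_1))^{2r+1}$. For $k\ge N_0$, this follows by rounding $k$ down to a power of two. For $k<N_0$, it follows from (14). Together with (13), this proves the second condition in (15) for every $a\ge a_0$.

Let $\beta_0=(1-t/t_*)/(2r+2)>0$. Below, exponents $C$ do not depend on $\omega$.

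*Case 1: $a_1\le a_0^{\beta_0}$.* Take $N=N_1/r'$, and let $a$ be the power of two in $(a_1/2,a_1]$. Then $\Psi(r'N)\le2a$ and $\theta\asymp a^{1/(2r+1)}/z$. Hence
$$\theta^{r+1}a^{t/2-1}\asymp z^{-r-1}a^{\,t/2-r/(2r+1)}.$$
The exponent of $a$ is negative, since $t<t_*\le2r/(2r+1)$.

*Case 2: $a_1>a_0^{\beta_0}$.* Take $N=N_0/r'$ and $a=a_0$. Then $\Psi(r'N)\le2a$ by (14). Since $M_1\le Ka_0^{-\beta_0}$, we have $\theta\ge z^{-C}a_0^{t/(2\alpha)+\beta_0}$. Hence
$$\theta^{r+1}a^{t/2-1}\ge z^{-C}a_0^{\,t/t_*-1+(r+1)\beta_0}=z^{-C}a_0^{-(1-t/t_*)/2}.$$

In both cases, for small $\omega$, we have $L^{1/2}\le N\le K/r'$, $\theta\le1/z$, and $M\le4zKa_0^{-1/3}\le K/a_0$. So the triple is among those of Step 2. In both cases, also,
$$\theta^{r+1}a^{t/2-1}\ge z^{-C}L^{c_1}$$
for some $c_1>0$ that does not depend on $\omega$. For small $\omega$, this forces $\theta^{r+1}/a\to\infty$, so Lemma 3 applies. With (7), it gives
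$$\Big\|(S-I)\sum_i\xi_ig_i\Big\|\gtrsim z^{-C-1}L^{c_1}\|\xi\|_\infty.$$
Since $K/L\le z^C$, this implies (10) once $\omega$ is small enough. Every pair of priors is therefore eliminated.

#### Step 8: Conclusion

Put $c=\omega/(4\alpha+2d)$. Then $n^c=o(z)$ and $\delta^2\ge n^{-s+c}$ for large $n$. A union bound gives
$$\mathbb P\Big(\min_{\boldsymbol\lambda\in\mathcal K_n}\|\hat T_{\boldsymbol\lambda}-T\|\le\delta\Big)\le e^{n^c}\big(O(ne^{-z})+4^{-m}\big),$$
which is summable in $n$. By the Borel–Cantelli lemma and Fubini's theorem, almost every realization of $f_1$ has the required property. □

### 6.2. Proof of Corollary 1

*Regularity.* Condition (R1) is immediate. Write $\phi(x)=(1+x^2/\mu)^{-\mu}$ and $\mu_0=\nu_0+d/2>1$. The function $(1+y/\mu)^{-\mu}$ decreases in $\mu$. So for $x,y\ge1$,
$$\frac{\phi(xy)}{\phi(x)}\le\Big(1+\frac{y^2-1}{2\mu}\Big)^{-\mu}\lesssim y^{-2\mu_0}.$$
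The count $\mathcal N(x)=\#\{k:\sum_i\ell_i^2k_i^2<x^2\}$ is comparable to $\prod_i(1+x/\ell_i)$.

Given a threshold $y>0$, let $x$ be the least number with $x\ge1$ and $A\phi(x)\le y$. Summing over dyadic shells, and using $2\mu_0>d$, gives
$$\sum_{\lambda_k\le y}\lambda_k\lesssim y\,\mathcal N(x).$$
If $x>1$, then $\mathcal N(x)=\#\{\lambda_k>y\}$. If $x=1$, then $\mathcal N(x)\lesssim n$. This proves (R2) with $C_0=C_0(\nu_0,d)$.

*Discretization.* Fix any $C_1$. Uniformly over the stated ranges, the coefficients with $|k|>n^{C_2}$ sum to at most $n^{-C_1}$, provided $C_2$ is large. The remaining coefficients are Lipschitz in $(A,\ell,1/\mu)$, with constants polynomial in $n$. So polynomially many members of the family approximate all of its kernels within $3n^{-C_1}$ in supremum norm.

The posterior mean is $\mathbf k(x)^\top(\mathbf K+I)^{-1}Y$. If two kernels are bounded by $R$ and differ by at most $\iota$, the resolvent identity shows that their posterior means differ by at most $\iota\sqrt n(1+nR)|Y|$. Here $R$ is polynomial in $n$, and almost surely $|Y|\le n$ for all large $n$. Take $C_1$ large and apply Theorem 1 to the finite family. □

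### 6.3. Proof of Theorem 2

It suffices to bound $\mathbb E\|\hat f_1-f_1\|^2$. We treat both parts together, by a weighted energy estimate in the manner of Agmon (1982). Set
$$(\gamma,t)=(2\mu,1)\ \text{ in (a)},\qquad(\gamma,t)=(2\alpha+d,s)\ \text{ in (b)},$$
and $\mathfrak M=\int p^{-t}$. Define $\rho$ and $b$ by (5) with this $\gamma$. In part (a) they are only auxiliary functions. In both parts, $b_i\ge W_ib(X_i)$.

#### Step 1: The scale function

Every ball of radius $h$ is poor, so $\rho\ge h$. The function $\rho$ is $\beta$-Lipschitz. Markov's inequality, applied to a poor ball, gives
$$\sup_x\rho(x)^{d+t\gamma}\lesssim\mathfrak Mh^{t\gamma}.\tag{19}$$
For large $n$, the radius $2\rho(x)$ is therefore at most $1/8$. By the definition of $\rho$, the ball $B(x,2\rho(x))$ is not poor.

If $\rho(x)>y\ge h$, then $x$ is within $\varrho/\beta$ of the center of a poor ball of radius $\varrho>y$. The maximal function of the indicator of $\{p<(h/y)^\gamma\}$ is then at least a constant times $\beta^d$ at $x$. The Hardy–Littlewood weak-type inequality gives
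$$|\{\rho>y\}|\lesssim\beta^{-d}\,|\{hp^{-1/\gamma}>y\}|.$$
Integrating in $y$,
$$\int\rho^{t\gamma}\lesssim\beta^{-d}\,\mathfrak Mh^{t\gamma}.\tag{20}$$

Assume $\beta\le1/10$. Choose a maximal disjoint family of balls $B(x_\iota,\rho_\iota/4)$, where $\rho_\iota=\rho(x_\iota)$. The balls $B(x_\iota,\rho_\iota)$ cover the torus. The balls $B_\iota=B(x_\iota,2\rho_\iota)$ have bounded overlap, there are $O(n)$ of them, and $\rho\asymp\rho_\iota$ on $B_\iota$.

Take a smooth partition of unity $\phi_\iota$, supported in $B_\iota$, with $|\nabla^l\phi_\iota|\lesssim\rho_\iota^{-l}$. Define $\Omega=\sum_\iota\phi_\iota\rho_\iota^{2\mu}$. Since $\sum_\iota\nabla^l\phi_\iota=0$ for $l\ge1$,
$$\Omega\asymp\rho^{2\mu},\qquad|\nabla^l\Omega|\lesssim\beta\rho^{2\mu-l}\quad(1\le l\le\mu).\tag{21}$$
The implied constants here and in Step 2 do not depend on $\beta$.

#### Step 2: Coercivity

For a polynomial $P$ of degree less than $\mu$, let
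$$Z_\iota(P)=\tau^{-1}\sum_{X_i\in B_\iota}W_ib(X_i)P(X_i)^2.$$
Its mean is
$$\int_{B_\iota}\rho^{-2\mu}\min\{1,p(\rho/h)^\gamma\}P^2\ \asymp\ \rho_\iota^{d-2\mu}\sup_{B_\iota}P^2.$$
For the lower bound, note that the minimum is bounded below on half of $B_\iota$, because $B_\iota$ is not poor. The Remez inequality gives $\int_EP^2\gtrsim|B|\sup_BP^2$ for every subset $E$ of a ball $B$ with $|E|\ge|B|/2$.

Each summand of $Z_\iota(P)$ is at most a constant times the mean divided by
$$n_\iota=n\rho_\iota^d(h/\rho_\iota)^\gamma.$$
In part (a), (19) gives $n_\iota\gtrsim nh^{2d}/\mathfrak M=h^{d-2\alpha}/\mathfrak M$. In part (b), $n_\iota=\rho_\iota^{-2\alpha}$. Using $\alpha>d/2$ in (a) and (19) in (b), we see that $n_\iota$ exceeds a positive power of $n$.

Apply (T1) after normalizing by the mean. This yields an event $\mathcal A$, whose complement has probability smaller than any power of $1/n$, on which
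$$Z_\iota(P)\asymp\rho_\iota^{d-2\mu}\sup_{B_\iota}P^2\quad\text{for all }\iota\text{ and }P.$$

Since $\mu>d/2$, the Sobolev–Poincaré inequality decomposes any $v$ with $\|v\|_\mu<\infty$ as $P+R$ on $B_\iota$, where
$$\rho_\iota^d\sup_{B_\iota}R^2+\sum_{l\le\mu}\rho_\iota^{2l}\int_{B_\iota}|\nabla^lR|^2\lesssim\rho_\iota^{2\mu}\int_{B_\iota}|\nabla^\mu v|^2.$$
Bound $P=v-R$ through $Z_\iota(P)$, and use $Z_\iota(1)$ to control the contribution of $R$. On $\mathcal A$ this gives
$$\rho_\iota^d\sup_{B_\iota}v^2+\sum_{l\le\mu}\rho_\iota^{2l}\int_{B_\iota}|\nabla^lv|^2\lesssim\rho_\iota^{2\mu}\Big(\int_{B_\iota}|\nabla^\mu v|^2+\frac1\tau\sum_{X_i\in B_\iota}b_iv(X_i)^2\Big).\tag{22}$$

Define
$$\mathcal B(u,v)=\langle u,v\rangle_\mu+\frac1\tau\sum_ib_iu(X_i)v(X_i),$$
$$\mathcal E(v)=\sum_{l\le\mu}\binom\mu l\int\Omega|\nabla^lv|^2+\frac1\tau\sum_ib_i\Omega(X_i)v(X_i)^2.$$
Summing (22) over $\iota$ gives
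$$\sum_{l\le\mu}\int\rho^{2l}|\nabla^lv|^2\lesssim\mathcal E(v).$$
Leibniz's rule and (21) then give $|\mathcal B(v,\Omega v)-\mathcal E(v)|\lesssim\beta\,\mathcal E(v)$. Fix $\beta$ so small that, on $\mathcal A$,
$$\|v\|^2\lesssim\mathcal E(v)\le2\,\mathcal B(v,\Omega v).\tag{23}$$

#### Step 3: Bias

Let $\varpi=h$ in part (a), and $\varpi=\rho$ in part (b). Gluing Taylor polynomials of $f_1$ with a partition of unity at scale $\varpi$ gives a smooth function $g$ with
$$|f_1-g|\lesssim\varpi^\alpha,\qquad|\nabla^lg|\lesssim\varpi^{\alpha-\mu}\quad(l\le\mu).$$

Let $e$ be the noise-free fit minus $g$. The normal equations read
$$\mathcal B(e,v)=\frac1\tau\sum_ib_i(f_1-g)(X_i)\,v(X_i)-\langle g,v\rangle_\mu.$$
Take $v=\Omega e$, and note that $|\nabla^l(\Omega e)|\lesssim\rho^\mu\sum_{l'\le\mu}\rho^{l'}|\nabla^{l'}e|$ for $l\le\mu$. Cauchy–Schwarz and (23) give, on $\mathcal A$,
$$\|e\|^2\lesssim\mathcal E(e)\lesssim\frac1\tau\sum_ib_i(\rho^{2\mu}\varpi^{2\alpha})(X_i)+\int\rho^{2\mu}\varpi^{2\alpha-2\mu}.$$

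In both parts, the mean of the measure $\tau^{-1}\sum_ib_i\delta_{X_i}$ has density at most $\varpi^{-2\mu}$. Hence, by (20),
$$\mathbb E\big[\|e\|^2\mathbf 1_{\mathcal A}\big]+\|f_1-g\|^2\lesssim\int\rho^{2\mu}\varpi^{2\alpha-2\mu}\lesssim\mathfrak Mh^{2\alpha}.$$

#### Step 4: Variance

Let $\mathcal C$ be the reproducing kernel of the inner product $\mathcal B$. On $\mathcal A$, (22) gives $\mathcal C(x,x)\lesssim\rho(x)^{2\mu-d}$. The noise part of the fit is
$$e'=\frac1\tau\sum_ib_i\varepsilon_{i,1}\,\mathcal C(\cdot,X_i).$$

In part (a),
$$\mathbb E_\varepsilon e'(x)^2=\frac{\sigma_1^2}{\tau^2}\sum_iW_i\,\mathcal C(x,X_i)^2\le\frac{\sigma_1^2}\tau\mathcal C(x,x)\lesssim\frac{\rho(x)^{2\mu}}{\tau h^d}.$$
By (20), the integral of the right side is $O(\mathfrak Mh^{2\alpha})$.

In part (b), (23) gives
$$\mathbb E_\varepsilon\|e'\|^2\lesssim\mathbb E_\varepsilon\mathcal B(e',\Omega e')=\frac{\sigma_1^2}{\tau^2}\sum_ib_i^2\,\Omega(X_i)\,\mathcal C(X_i,X_i)\lesssim\frac1{\tau^2}\sum_ib_i^2\rho(X_i)^{4\mu-d}.$$
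By (5), $npb^2/\tau^2\le\rho^{2\alpha+d-4\mu}$. The expectation over the design is therefore $O(\int\rho^{2\alpha})=O(\mathfrak Mh^{2\alpha})$.

Finally, comparison with $u=0$ in (4) gives $\tau\|\hat f_1\|^2\le\sum_iY_i^2$. The complement of $\mathcal A$ thus contributes $o(h^{2\alpha})$ to the risk. Since $h^{2\alpha}=n^{-s}$, adding the bounds for the two arms proves the theorem. □
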